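\documentclass[a4paper,11pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}

\title{A Short Proof that Top-Truncated Ballots Make Weighted Manipulation of Eliminate(veto) Hard in Single-Peaked Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Menon and Larson showed that truncated ballots can restore computational barriers to manipulation in single-peaked electorates. Their central example is weighted coalitional manipulation of eliminate(veto), in the unique winner model and with the axis given. This problem is in P for complete votes over a bounded number of candidates, but is NP-complete for top-truncated votes over three candidates. We give a short, self-contained proof of both statements. For complete votes, a search over elimination orders is replaced by a weighted median test, which works for any number of candidates. For top-truncated votes, we reduce from Partition with three non-manipulators and verify the reduction by one chain of inequalities.
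\end{abstract}

\section{Introduction}

Voters can often improve the outcome of an election by misreporting their preferences. Since the work of Bartholdi, Tovey, and Trick \cite{btt}, computational hardness has been studied as an obstacle to such behavior. The obstacle frequently disappears when preferences are single-peaked \cite{bbhh,fhhr}. Menon and Larson \cite{ml} found that it can return if voters may rank only their top few candidates.

The result they single out \cite[Theorem 5]{ml} concerns eliminate(veto) in the unique winner model. In single-peaked electorates, weighted coalitional manipulation of this rule is in P for complete votes and a bounded number of candidates, and is NP-complete for top-truncated votes and three candidates. This paper gives a simpler proof of that theorem. The only outside result we use is the NP-completeness of Partition.

Our contributions are as follows.

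\begin{enumerate}
\item For complete votes, the original proof shows that reversed elimination orders are single-peaked, invokes a lemma of Coleman and Teague \cite{ct}, and tries every such order. We show that it is enough to compare two sums with half of the total weight. This also removes the bound on the number of candidates.

\item For top-truncated votes, the original reduction has five non-manipulators. Its analysis first narrows down the ballots the manipulators can cast, a step left to the reader, and then examines two possible splits of their weight. Our reduction has three non-manipulators and needs neither step. The reason is that eliminating the middle candidate does not change the scores of the other two.

\item Independently of the above, we give one short reduction for the two theorems of Menon and Larson on three-candidate scoring rules with round-down and average scores \cite[Theorems 1 and 2]{ml}.
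\end{enumerate}

\subsubsection{Related Work}
Our proof draws on two lines of work. The first concerns complete votes. Black \cite{black} identified the role of the median voter in single-peaked electorates, and Brandt et al.\ \cite{bbhh} used it to design algorithms for manipulative actions. The Coombs rule, a close relative of eliminate(veto), is known to elect the Condorcet winner in such electorates; see Grofman and Feld \cite{gf}. Our median test is a weighted form of this fact that accounts for ties, and we prove it from scratch. The observation that only extreme candidates are eliminated also appears in \cite{ml}. Without single-peakedness, manipulating eliminate(veto) with complete votes is in P for a bounded number of candidates \cite{ct} and NP-complete for an unbounded number \cite{dnw}.

The second line concerns truncated votes, whose manipulation was studied by Narodytska and Walsh \cite{nw} and, for single-peaked Borda elections, by Fitzsimmons and Hemaspaandra \cite{fh15}. Our reduction for eliminate(veto) keeps the axis and the intended manipulation of \cite{ml}; what we change is the set of non-manipulators and the analysis. Fitzsimmons and Hemaspaandra \cite{fh16} later restated the theorem and showed that its hardness part depends on how single-peakedness is defined for votes with ties. They quote the hardness result and reuse the original algorithmic argument. We keep the definition of \cite{ml}. Our comparisons and theorem numbers refer to the arXiv version of that paper; we have not examined the proofs in its authors' later journal article \cite{mlj}.

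\section{Preliminaries}

\subsection{Elections, Voting Rules, and Preferences}

\subsubsection{Elections}
An election has a set $C$ of candidates and at least one voter. Each voter has a positive integer weight, written in binary. A \emph{top-truncated vote} $(c_1,\dots,c_k)$ lists $k\geq 1$ distinct candidates from best to worst, and ties all unlisted candidates below them. The vote is \emph{complete} if $k=|C|$. Its \emph{peak} is $c_1$.

\subsubsection{Voting Rules}
\emph{Eliminate(veto)} proceeds in rounds. In each round, every vote is restricted to the remaining candidates and adds its weight to the score of each candidate it lists. The one exception is that a vote listing all remaining candidates \emph{vetoes} the last of them, who gets nothing. Unlisted candidates also get nothing; this is the round-up scheme used in \cite{ml}. One candidate of lowest score is then eliminated, and the last candidate left wins.

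A \emph{run} is an execution of the rule with ties broken in some way. A candidate is the \emph{unique winner} if it wins every run, which is how ties are treated in the reduction of \cite{ml}. Proposition \ref{prop:ties} covers the lexicographic convention of \cite{fh16} as well.

\subsubsection{Single-Peaked Preferences}
Fix a left-to-right order $L$ of $C$, called the \emph{axis}. A vote $(c_1,\dots,c_k)$ is \emph{single-peaked} if $\{c_1,\dots,c_j\}$ is an interval of $L$ for every $j\leq k$. A complete single-peaked vote thus ranks the candidates on each side of its peak in order of their distance from the peak. In particular, its least preferred member of any set is the leftmost or the rightmost member of that set.

\subsection{Manipulative Actions}

\begin{definition}[CWCM \cite{csl}]
An instance of Constructive Coalitional Weighted Manipulation consists of candidates $C$, the weighted votes $S$ of the non-manipulators, the weights of the manipulators $T$, and a candidate $p$. The question is whether $T$ can vote so that $p$ is the unique winner (in the unique winner model) or one of the winners (in the non-unique winner model).
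\end{definition}

As in \cite{ml}, the axis is part of the input, and all votes in $S$ and $T$ must be single-peaked with respect to it.

\subsection{Computational Complexity}

\begin{definition}[Partition]
Given positive integers $k_1,\dots,k_n$ with sum $2K$, decide whether some of them sum to $K$.
\end{definition}

Partition is NP-complete \cite{karp}, and we may assume that $K$ is an integer with $K\geq 2$. Every three-candidate problem below is in NP, since one can guess the manipulators' votes and evaluate the election. For eliminate(veto) there are at most six runs to check.

\section{Manipulation}

\subsection{Eliminate(veto)}

\begin{theorem}\label{thm:main}
Consider eliminate(veto) with single-peaked votes and the unique winner model.
\begin{enumerate}
\item With \textbf{complete votes}, CWCM is in P for any number of candidates.
\item With \textbf{top-truncated votes}, CWCM is NP-complete for three candidates, even if there are only three non-manipulators.
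\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Complete votes.} Let $W$ be the total weight of all voters. Let $\lambda$ and $\rho$ be the total weights of the votes whose peaks lie to the left and to the right of $p$, respectively. We claim that
\begin{equation}\label{eq:median}
p \text{ is the unique winner} \iff \lambda<W/2 \ \text{ and } \ \rho<W/2.
\end{equation}
This gives the algorithm. The manipulators cannot change $W$, and they add nothing to $\lambda$ or $\rho$ if they rank $p$ first. So we accept exactly when the contributions of $S$ to $\lambda$ and to $\rho$ are both below $W/2$.

To prove \eqref{eq:median}, note that in each round every vote vetoes the leftmost or the rightmost remaining candidate. Hence the eliminated candidate is one of these two, and is vetoed by weight at least $W/2$.

Suppose that some run eliminates $p$, say as the leftmost candidate. Every vote that vetoes $p$ in that round prefers a candidate to the right of $p$, so its peak is to the right of $p$. Thus $\rho\geq W/2$.

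Conversely, suppose that $\rho\geq W/2$, say. Let $q$ be the right neighbor of $p$ on the axis, and break all ties against the leftmost candidate. For $p$ to win this run, $q$ must be eliminated while $p$ remains, and hence as the rightmost candidate. But in such a round all votes with peaks at or to the right of $q$ veto the leftmost candidate. Their weight is $\rho\geq W/2$, so the leftmost candidate is eliminated instead. Thus $p$ loses this run.

\medskip\noindent
\textbf{Top-truncated votes.} Given an instance of Partition, take the axis $a\,L\,b\,L\,p$, one manipulator of weight $2k_i$ for each $i$, and the following three non-manipulators.
\[
\begin{array}{l|@{\quad}c@{\qquad}c@{\qquad}c}
\text{vote} & (b,a,p) & (b,p,a) & (a)\\ \hline
\text{weight\ } & 2K-2 & 2K+3 & 4
\end{array}
\]
Fix any votes for the manipulators. Let $x$ be the sum of the $k_i$ over those who strictly prefer $a$ to $p$, and $y$ the sum over those who strictly prefer $p$ to $a$. Then $x+y\leq 2K$.

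Since $a$ and $p$ are not adjacent on the axis, no vote lists them as its top two. So in the first round a vote gives points to $a$ exactly when it strictly prefers $a$ to $p$, and likewise with $a$ and $p$ exchanged. The same is true in a final round between $a$ and $p$. In both rounds, therefore, their scores are
\[
s(a)=2K+2+2x \qquad\text{and}\qquad s(p)=2K+3+2y.
\]

Suppose that a partition exists. Let one half of the manipulators vote $(a)$ and the other half vote $(p)$. Then $b,a,p$ have first-round scores $4K+1$, $4K+2$, $4K+3$. So $b$ is eliminated, then $a$, and no tie occurs.

Conversely, suppose that $p$ wins some run. Candidate $b$ gets $4K+1$ points from $S$, both in the first round and in a final round against $p$. In such a final round $p$ gets nothing from $S$ and at most $4K$ from $T$, and loses. So the run eliminates $b$ and then $a$, which requires
\[
4K+1\;\leq\; s(a)\;\leq\; s(p).
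\]
As $x$ and $y$ are integers, this says that $K\leq x\leq y$. Since $x+y\leq 2K$, we get $x=K$, and a partition exists. \qed
\end{proof}

This completes the proof of \cite[Theorem 5]{ml}. The theorem also holds under the other usual treatment of ties. For complete votes we then apply, one round at a time, the idea of Coleman and Teague \cite{ct} that all manipulators can cast the reverse of an elimination order.

\begin{proposition}\label{prop:ties}
Both parts of Theorem \ref{thm:main} remain true if ties are broken by a fixed priority order on the candidates.
\end{proposition}

\begin{proof}
The reduction needs no change: its forward direction has no ties, and its converse assumes only that $p$ wins some run.

For complete votes, form a directed graph on the $O(|C|^2)$ intervals $I$ that contain $p$. For an endpoint $e\neq p$ of $I$, draw an arc from $I$ to $I\setminus\{e\}$ if $e$ is eliminated when $I$ remains and all manipulators veto $e$. A successful manipulation gives a path from $C$ to $\{p\}$, because only endpoints are eliminated, and moving further vetoes onto an eliminated candidate does not save it. Conversely, given such a path, let every manipulator rank $p$ first and the others in reverse order of deletion. Each prefix of this vote is an interval, so the vote is single-peaked, and it makes the election follow the path. It therefore suffices to test reachability. \qed
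\end{proof}

\subsection{Scoring Rules}

Fix an integer scoring vector with $\alpha_1\geq\alpha_2\geq\alpha_3$. A complete vote gives $\alpha_i$ points per unit of weight to its $i$th candidate, and the candidates of highest score win. A vote listing two candidates is scored like its completion. A vote listing one candidate gives the scores $(\alpha_2,\alpha_3,\alpha_3)$ under the \emph{round-down} scheme. Under the \emph{average} scheme it gives $\alpha_1$ to that candidate and $(\alpha_2+\alpha_3)/2$ to each of the others.

The proofs of \cite[Theorems 1 and 2]{ml} use four constructions and two source problems. We merge them into one. The two axes below are taken from \cite{ml}, and non-manipulators voting $(a)$ and $(b)$ appear both there and in \cite{fh15}.

\begin{theorem}
For three candidates, single-peaked top-truncated votes, and the non-unique winner model, CWCM is NP-complete under the round-down scheme if $\alpha_1>\alpha_2>\alpha_3$, and under the average scheme if $\alpha_2>\alpha_3$.
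\end{theorem}

\begin{proof}
Shift and double the vector so that $\alpha_3=0$ and $\alpha_2$ is even. A one-candidate vote of unit weight puts its candidate ahead of the other two by $\delta$, where $\delta=\alpha_2$ for round-down and $\delta=\alpha_1-\alpha_2/2$ for average. In both schemes $\delta$ is an integer with $0<\delta<\alpha_1$.

Call the candidates $a,b,p$. The \emph{lead} of a vote is the pair formed by the margins it gives $p$ over $a$ and over $b$, per unit of weight. Then $p$ is a winner exactly when the weighted sum of the leads is non-negative in both coordinates. Let $u=(\alpha_1-\alpha_2,\alpha_1)$ be the lead of $(p,a,b)$.
\begin{itemize}
\item If $\delta>\alpha_1-\alpha_2$, take the axis $p\,L\,a\,L\,b$ and let $v=(\delta,\delta)$ be the lead of $(p)$.
\item Otherwise, take the axis $a\,L\,p\,L\,b$ and let $v=(\alpha_1,\alpha_1-\alpha_2)$ be the lead of $(p,b,a)$.
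\end{itemize}
Either way $u_1<v_1$ and $u_2>v_2$.

Every single-peaked vote has lead at most $u$ or at most $v$, coordinatewise. Indeed, a vote with $p$ last or unlisted has lead at most $(0,0)\leq u$, and $(a,p,b)$ has lead at most $u$. The votes $(b,p,a)$ and $(p,b,a)$ are allowed only on the second axis, where their leads are at most $v$. Finally, $(p)$ has lead $v$ on the first axis and at most $u$ on the second. So we may assume that each manipulator's vote has lead $u$ or $v$.

Given an instance of Partition, create manipulators of weights $\delta k_i$, a vote $(a)$ of weight $K(u_1+v_1)$, and a vote $(b)$ of weight $K(u_2+v_2)$. If the $k_i$ of the manipulators who choose $u$ sum to $x$, the weighted sum of all leads is
\[
\delta\bigl(xu+(2K-x)v-K(u+v)\bigr)=\delta(x-K)(u-v).
\]
The coordinates of $u-v$ have opposite signs, so $p$ is a winner if and only if $x=K$. \qed
\end{proof}

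\section{Conclusion and Future Work}

The two parts of the theorem on eliminate(veto) each have a short explanation. With complete single-peaked votes, being the unique winner is a median condition on the peaks, so the manipulators need only rank $p$ first. With truncation, a manipulator can support one end of the axis without supporting the middle. To eliminate the middle candidate, the coalition may then have to give its rival some support, but not so much that the rival wins, and this balance encodes Partition.

We have not treated the results of \cite{ml} on Copeland elections, bribery, or nearly single-peaked electorates. It would be interesting to see whether the median test and the three-voter construction shorten the proofs for bribery and for nearly single-peaked electorates too.

\end{document}
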